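\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathtools,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}[section]

\DeclarePairedDelimiter\abs{\lvert}{\rvert}
\DeclarePairedDelimiter\norm{\lVert}{\rVert}
\DeclarePairedDelimiter\ket{\lvert}{\rangle}
\DeclarePairedDelimiter\bra{\langle}{\rvert}
\newcommand{\ip}[2]{\langle #1|#2\rangle}
\newcommand{\proj}[1]{\ket{#1}\!\bra{#1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathop{\mathbf{E}}\nolimits}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\Fent}{\mathrm{F}_{\mathrm{ent}}}
\newcommand{\sfr}{\mathsf{r}}
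\newcommand{\tO}{\widetilde{O}}

\title{Near-Optimal Certification of Quantum Gates\\ without Trusted Operations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the certification of an $n$-qubit quantum device by a classical user who trusts none of its state preparation, gates or measurement. The user assumes only that the device has dimension $d=2^n\ge4$ and that each instruction always triggers the same operation. The task is to decide whether the $m$ gates are correct or, in every choice of basis, some gate is $\varepsilon$-far from its target in the diamond norm. For every target gate set that is closed under inverses and contains the usual Clifford+$T$ gates, the remaining targets being arbitrary $n$-qubit unitaries, we show that
\[
\widetilde\Theta(md/\varepsilon)
\]
gate applications in total are necessary and sufficient. Up to logarithmic factors, this is the cost per gate that Chen, Wang, and Zhang (2026) obtain with a perfect quantum computer whose own operations are free. Our tester is nonadaptive, and it tolerates preparation and measurement errors of order $1/d$, however small $\varepsilon$ is. Earlier soundness guarantees for universal multi-qubit gate sets in this model had an unspecified dependence on $d$ and an unspecified exponent of $1/\varepsilon$.
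\end{abstract}

\section{Introduction}

How many uses of a quantum gate does it take to confirm that the gate is correct on every input? For a $d$-dimensional unitary target $U$ and error $\varepsilon$ in the diamond norm, Chen, Wang, and Zhang \cite{CWZ26} answered this question in three access models, matching lower bounds from \cite{FFGO23,RS08,JO26}. In particular, coherent access to the unknown channel gives the Heisenberg-limited complexity $\Theta(d/\varepsilon)$.

All three models equip the tester with a perfect quantum computer. The coherent algorithm prepares and measures a maximally entangled state on twice as many qubits as the gate acts on, and it applies a flawless $U^{-1}$ after every query. In a laboratory, such operations usually come from the device under test, and their errors may cancel the error being sought. This paper determines, up to logarithmic factors, what certification costs when no operation is trusted and every operation is counted.

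\paragraph{Certification without trusted operations.}
We use the model of \cite{NMKG24,NMKG25}, which also underlies gate set tomography \cite{NGR+21}. Let $n\ge2$ and $d=2^n$, and let $U_1,\dots,U_m$ be known $n$-qubit unitaries with channels $\calU_1,\dots,\calU_m$. A \emph{device} consists of an unknown state $\rho$, unknown channels $\calE_1,\dots,\calE_m$, and an unknown POVM $(M_x)_{x\in\{0,1\}^n}$, all on $\mathbb C^d$. No locality, tensor structure, unitarity or closeness to the target is promised. In one \emph{run}, a classical tester submits a word $w=a_k\cdots a_1$ and receives $x$ with probability
\[
\tr\bigl(M_x\,\calE_w(\rho)\bigr),\qquad \calE_w=\calE_{a_k}\circ\dots\circ\calE_{a_1}.
\]
This run uses $k$ \emph{queries}. The ideal device has $\rho=\proj{0}$, $\calE_a=\calU_a$ and $M_x=\proj{x}$.

Conjugating the state, the Kraus operators and the POVM by one unitary or antiunitary operator changes no probability. Such a change of basis is called a \emph{gauge}. The task is to distinguish, with probability at least $2/3$,
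\begin{align*}
&\text{Case 1: in some gauge, the device is ideal;}\\
&\text{Case 2: in every gauge, }\max_a\norm{\calE_a-\calU_a}_\diamond\ge\varepsilon .
\end{align*}
Some bound on the dimension is needed, since a large classical computer can imitate the ideal device.

\paragraph{Earlier work.}
Self-testing of gates was introduced by van Dam, Magniez, Mosca, and Santha \cite{vDMMS00}, who trust the computational basis and the tensor structure. The work closest to ours is that of N\"oller, Miklin, Kliesch, and Gachechiladze, who remove these assumptions. For a single-qubit model they prove soundness linear in the infidelity \cite{NMKG25}, which corresponds to $O(1/\varepsilon^2)$ runs in the diamond norm; see also \cite{MNM+26}. For a particular universal $n$-qubit gate set they prove soundness with constants and exponents that come from real algebraic geometry and are not specified \cite{NMKG24}. They leave open what can be gained from long sequences.

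Long sequences give Heisenberg scaling in robust phase estimation \cite{KLY15}, which calibrates parameters of single-qubit gates. They also do so in gate set tomography \cite{NGR+21}, where they are designed by linearizing around the target. We know of no earlier analysis that is sound against all $d$-dimensional devices and gives near-optimal dependence on both $d$ and $\varepsilon$.

\begin{table}[t]
\centering
\begin{tabular}{llcc}
\toprule
\textbf{Access Model} & \textbf{Trusted Operations} & \textbf{Queries per Gate} & \textbf{Reference}\\
\midrule
Incoherent & all (not counted) & $\Theta(d/\varepsilon^2)$ & \cite{FFGO23,CWZ26}\\
Coherent & all (not counted) & $\Theta(d/\varepsilon)$ & \cite{RS08,CWZ26}\\
Source-code & all (not counted) & $\Theta(\sqrt d/\varepsilon)$ & \cite{JO26,CWZ26}\\
\midrule
Classical user & none & $C_n\,\varepsilon^{-k_n}$ & \cite{NMKG24}\\
Classical user & none & $\widetilde\Theta(d/\varepsilon)$ & Theorem \ref{thm:informal}\\
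\bottomrule
\end{tabular}
\caption{Certification in the diamond norm. The fourth row concerns one universal gate set, with $C_n$ and $k_n$ unspecified. The last row concerns every standard gate set.}
\label{tab:main}
\end{table}

\subsection{Main results}

Call a gate set \emph{standard} if it is closed under inverses and contains $H$ and $T$ on every qubit and CNOT on the edges of a connected graph on the qubits. Its other members are arbitrary. The notation $\tO$ hides polynomials in $\log(md/\varepsilon)$.

\begin{theorem}[Informal version of Theorem \ref{thm:main} and Lemma \ref{lem:lower}]\label{thm:informal}
Consider a standard set of $m$ gates on $n\ge2$ qubits, and let $\varepsilon\in(0,1]$.
\begin{enumerate}
\item A nonadaptive classical tester distinguishes Case 1 from Case 2 with $\tO(md/\varepsilon)$ queries in $\tO(md)$ runs. It still accepts correct gates if the preparation and measurement have errors up to $c'/d$, for an absolute constant $c'>0$.
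\item Every tester needs $\Omega(md/\varepsilon)$ queries, even with a trusted quantum computer and coherent access to the channels.
\end{enumerate}
\end{theorem}

Thus the trusted computer of the coherent model saves at most logarithmic factors (Table \ref{tab:main}). This is a collapse between two access models of very different apparent strength, a phenomenon that \cite{CWZ26} asked about.

For example, take any $n$-qubit unitary $U$. Given untrusted gates for $U$ and $U^\dagger$, and untrusted Clifford+$T$ gates, all of them can be certified with $\tO(d/\varepsilon)$ operations in total. For generic $U$ and constant $\varepsilon$, this is far fewer than the roughly $d^2$ elementary gates needed to build even one reference copy of $U^{-1}$.

\begin{remark}
Theorem \ref{thm:main} covers every universal gate set, at the price of a factor $L$: the length of the words needed to approximate the elementary gates and the inverses $U_a^\dagger$. Standard gate sets have $L=O(n)$. A fixed gate set that generates a dense subgroup of $\mathrm{PU}(d)$ has $L=\operatorname{polylog}(1/\varepsilon)$ by the inverse-free Solovay--Kitaev theorem \cite{BG21}, with constants depending on the set. Heisenberg scaling therefore holds, up to logarithms, for all such sets. We do not claim optimal dependence on $d$ when the inverses require long words.
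\end{remark}

\subsection{Techniques}

\paragraph{Identities.}
We first test that a word which should act as the identity really does. The dimension bound forces the untrusted states and effects to be close to two mutually unbiased bases. This gives a version of Hofmann's fidelity bound \cite{Hof05} that needs no trust and loses only a constant factor. As in \cite{HKOT23,CWZ26}, we apply the test to powers of the word. For the cost of a diamond-norm test we obtain a stronger conclusion: the channel has a Kraus operator within $\eta$ of $I$ in the \emph{unnormalized trace norm}. (Leading Kraus operators are studied in \cite{CAE19}.) On a random state, such an error changes the survival amplitude by only $O(\eta/d)$ on average.

\paragraph{Elementary gates.}
The $\pi/8$ Pauli rotations satisfy a short list of relations. We show that these relations, together with two rough trace estimates per gate, determine the rotations up to a gauge, with a loss of $O(n^3)$ in the trace norm. The proof combines the isometry of Gowers and Hatami \cite{GH17} with averaging as in \cite{Kaz82}.

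\paragraph{Arbitrary gates.}
Relations cannot certify a generic $U$: a device that implements $V$ and $V^\dagger$ in place of $U$ and $U^\dagger$ satisfies them all. Instead we run the Grover iterate of amplitude estimation \cite{BHMT02} between two random stabilizer states. An error $\varepsilon$ shifts its angle by $\Omega(\varepsilon/d)$ with constant probability, which becomes visible after $O(d/\varepsilon)$ iterations.

The difficulty is that this circuit has $\tO(d/\varepsilon)$ untrusted gates, each certified only to precision about $\varepsilon$, so adding up the errors loses a factor of $d$. Two observations recover this factor. First, conjugating each compiled reflection by a random Pauli operator, in the spirit of \cite{WE16}, makes the state at every gate nearly uniform on average. The trace-norm certificate then bounds the error inside the Grover plane by $\tO(\eta/d)$. Second, the iterate is close to $-I$ on that plane and equals $I$ outside it. Leakage out of the plane is therefore off resonance and does not accumulate.

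\subsection{Discussion}

For standard gate sets, the cost of worst-case certification barely depends on whether the tester is quantum or classical. We have not optimized the constants or the logarithms. Three questions remain.
\begin{itemize}
\item Do $\tO(md/\varepsilon)$ queries suffice when the inverses $U_a^\dagger$ have no short words?
\item Can the tolerated preparation and measurement error be raised from $c'/d$ to a constant?
\item What can be certified if the device may have dimension larger than $d$, as happens with leakage levels?
\end{itemize}

\subsection{Organization}

Section \ref{sec:id} fixes conventions and gives the identity test. Section \ref{sec:elem} certifies the elementary gates. Section \ref{sec:arb} treats arbitrary gates and proves the main theorem and the lower bound.

\section{Identities}\label{sec:id}

We write $\norm{\cdot}$, $\norm{\cdot}_F$ and $\norm{\cdot}_1$ for the operator, Frobenius and trace norms, all unnormalized. Expectations over finite sets are uniform. Throughout, $c>0$ is a sufficiently small absolute constant. Implicit constants in error bounds do not depend on $c$.

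\paragraph{Macros.}
Let $\calP$ consist of the Pauli operators $X_i$, $Z_i$ and $Z_iZ_j$ with $i\ne j$. The \emph{elementary gates} are $R_P=\exp(i\pi P/8)$ for $P\in\calP$. Put $\xi=(\varepsilon/d)^{c_0}$, where $c_0$ is a sufficiently large absolute constant, chosen after $c$. The gate set has \emph{overhead} $L$ if each $R_P$ and each $U_a^\dagger$ is, up to a phase, within $\xi$ in operator norm of a product of at most $L$ target gates.

We fix such words and treat them as new letters $\sfr_P$ and $\bar a$, with ideal unitaries $R_P$ and $U_a^\dagger$. Their actual channels $\calE_P$ and $\calE_{\bar a}$ are treated as arbitrary. From now on, lengths and costs are counted in letters; each letter uses at most $L$ queries. We abbreviate $\sfr_P^7$ by $\sfr_P^{-1}$. The squares $R_P^2$ generate the Clifford group up to phases, and each Clifford unitary has a word of length $O(n^2)$ in the letters $\sfr_P$ \cite{AG04}.

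\paragraph{Checks.}
Our algorithms are lists of \emph{checks}. A check is an inequality of one of two kinds:
\begin{itemize}
\item $q\le s$, where $q$ is the probability of an event in a randomized run;
\item $\abs{q-q_0}\le s$, where $s$ is a constant, $q_0$ is known, and $q$ is the mean of a $[-1,1]$-valued statistic of at most two runs.
\end{itemize}
By Chernoff bounds, $O(\log(1/\delta)/s)$ repetitions for the first kind, and $O(\log(1/\delta))$ for the second, distinguish ``true with $s/2$ in place of $s$'' from ``false'' with error probability $\delta$. We take $\delta$ small enough for a union bound over all checks. It then suffices to reason about the inequalities themselves.

\subsection{The algorithm}

Let $\Phi$ be a channel on $\mathbb C^d$ with Kraus operators $A_k$. A \emph{branch} of $\Phi$ is an operator $A=\sum_k z_kA_k$ with $\sum_k\abs{z_k}^2\le1$. Equivalently, $\Phi-A(\cdot)A^\dagger$ is completely positive. Branches are contractions, and a product of branches is a branch of the composed channel. For a unitary $V$, define
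\[
\Delta(\Phi,V)=\min\{\norm{A-V}_1: A\text{ is a branch of }\Phi\}.
\]
This quantity does not depend on the phase of $V$.

For $b\in\{0,1\}^n$, let $\calX_b$ be the actual channel of the word for $X^b=\bigotimes_iX^{b_i}$. Let $\mathcal H$ be the actual channel of the word for $H^{\otimes n}$. Put
\[
\rho^Z_x=\calX_x(\rho),\qquad \rho^X_x=\mathcal H(\rho^Z_x),\qquad M^Z_x=M_x,\qquad M^X_x=\mathcal H^\dagger(M_x).
\]
For $s\in\{Z,X\}$, define the failure probabilities
\[
f_{s,b}(\Phi)=1-\E_x\tr\bigl(M^s_{x\oplus b}\,\Phi(\rho^s_x)\bigr),\qquad f_s=f_{s,0}.
\]
The following \emph{calibration error}, in which $\calI$ is the identity channel, vanishes for the ideal device:
\[
\gamma=f_Z(\calI)+f_X(\calI)+\E_bf_{Z,b}(\calX_b)+\E_bf_X(\calX_b).
\]

\begin{algorithm}[ht]
\caption{Identity test: \texttt{IdTest}$(w,\eta)$}\label{alg:id}
\begin{algorithmic}[1]
\Require A nonempty word $w$ and a precision $\eta\in(0,1]$.
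\State Let $\tau$ be the least power of two with $\tau\ge\log_2(d/\eta)/(c\eta)$.
\State Check that each of the four terms of $\gamma$ is at most $c/d$.
\For{$t=1,2,4,\dots,d\tau$ and $s\in\{Z,X\}$}
\State Check that $f_s(\calE_w^{\,t})\le c\max\{1,t/\tau\}/d$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:id}
If all checks of Algorithm \ref{alg:id} hold, then $\Delta(\calE_w,I)\le\eta$. Up to logarithmic factors, the algorithm uses $O(d)$ runs and $O(\abs{w}d/\eta)$ letters.
\end{theorem}

\begin{proof}
Let $\Fent(\Phi)=d^{-2}\sum_k\abs{\tr A_k}^2$ be the entanglement fidelity with the identity, and put $\nu(\Phi)=d(1-\Fent(\Phi))$. By Lemma \ref{lem:bases}(i), the checks imply $\nu(\calE_w^{\,t})\le\max\{1,t/\tau\}/400$ for each tested $t$. Lemma \ref{lem:amp} then gives
\[
\Delta(\calE_w,I)=O(\log(d\tau)/\tau)=O(c\log(1/c)\,\eta),
\]
which is at most $\eta$. Up to logarithmic factors, scale $t$ uses $d/\max\{1,t/\tau\}$ runs of length $t\abs w+O(n^2)$. There are $O(\log(d\tau))$ scales.
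\end{proof}

\subsection{Technical lemmas}

Let $K=\sum_kA_k\otimes\ket k$ be a Stinespring isometry of $\Phi$. Projecting each $A_k$ onto the multiples of $I$ shows that
\begin{equation}\label{eq:nu}
\nu(\Phi)=\min_\beta\norm{K-I\otimes\ket\beta}_F^2,
\end{equation}
where $\beta$ ranges over all vectors of the environment. We always include a zero Kraus operator. Every branch then has the form $A=(I\otimes\bra\alpha)K$ for a unit vector $\alpha$, and for any unitary $V$,
\begin{equation}\label{eq:branch}
\norm{K-V\otimes\ket\alpha}_F^2=2\operatorname{Re}\tr(I-V^\dagger A)\le2\norm{A-V}_1.
\end{equation}
In particular, $\nu(\Phi)\le2\Delta(\Phi,I)$.

\begin{lemma}\label{lem:bases}
The following hold for every device and every channel $\Phi$ on $\mathbb C^d$.
\begin{enumerate}
\item[(i)] $1-\Fent(\Phi)=O(f_Z(\Phi)+f_X(\Phi)+\gamma)$.
\item[(ii)] $\abs{1-\Fent(\Phi)-f_X(\Phi)}=O\bigl(\sqrt{f_Z(\Phi)+\gamma}\bigr)$, and likewise with $X$ and $Z$ exchanged.
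\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Rounding to bases.} Fix $s$ and omit it from the notation. Let $\lambda_x\ge\mu_x$ be the two largest eigenvalues of $M_x$, and let $\ket{m_x}$ be a top eigenvector. Since $\E_x\lambda_x\ge1-\gamma$ and $\E_x\tr M_x=1$, we have $\E_x\mu_x\le\gamma$. As $M_x\preceq\proj{m_x}+\mu_xI$, every family of states $\sigma_x$ satisfies
\begin{equation}\label{eq:top}
\E_x\bigl[1-\bra{m_x}\sigma_x\ket{m_x}\bigr]\le\E_x\bigl[1-\tr(M_x\sigma_x)\bigr]+\gamma .
\end{equation}
The matrix $B=\sum_x\sqrt{\lambda_x}\ket{m_x}\!\bra x$ is a contraction, because $BB^\dagger\preceq\sum_xM_x=I$. Write $B=W\abs B$ with $W$ unitary, and let $\ket{e_x}=W\ket x$. Then
\[
\E_x\abs{\ip{e_x}{m_x}}\ge\tfrac1d\tr\abs B\ge\tfrac1d\tr B^\dagger B\ge1-\gamma .
\]
For the squared fidelity $\mathrm F$, the function $\sqrt{1-\mathrm F}$ is a metric on states that does not increase under channels \cite{GLN05}. Apply \eqref{eq:top} once with $\sigma_x=\rho_x$ and once with $\sigma_{x\oplus b}=\Phi(\rho_x)$. The triangle inequality gives
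\begin{gather}
\E_x\norm{\rho_x-\proj{e_x}}_1+\E_x\norm{M_x-\proj{e_x}}=O(\sqrt\gamma),\label{eq:round}\\
\E_x\bigl[1-\bra{e_{x\oplus b}}\Phi(\proj{e_x})\ket{e_{x\oplus b}}\bigr]=O(f_{s,b}(\Phi)+\gamma).\notag
\end{gather}
Let $\alpha_x$ be a unit vector in the direction of $(\bra{e_{x\oplus b}}\otimes I)K\ket{e_x}$. Since $2-2\sqrt p\le2(1-p)$ for $p\in[0,1]$, the last bound yields
\begin{equation}\label{eq:diag}
\frac1d\norm[\Big]{K-\sum_x\ket{e_{x\oplus b}}\!\bra{e_x}\otimes\ket{\alpha_x}}_F^2=O(f_{s,b}(\Phi)+\gamma).
\end{equation}

\textbf{The bases are nearly unbiased.} Denote the bases for $s=Z$ and $s=X$ by $(u_z)$ and $(v_x)$, and put $k_{xz}=\abs{\ip{v_x}{u_z}}$. Apply \eqref{eq:diag} to $\calX_b$, with shift $b$ in the first basis and no shift in the second. Between $\bra{v_x}$ and $\ket{u_z}$, the two approximations to its isometry have entries of norm $k_{x,z\oplus b}$ and $k_{xz}$. Hence
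\[
\E_b\E_x\sum_z(k_{x,z\oplus b}-k_{xz})^2=O(\gamma).
\]
For fixed $x$, the average over $b$ of the inner sum is twice the squared distance of the nonnegative unit vector $(k_{xz})_z$ from the constant vectors. Therefore
\begin{equation}\label{eq:mub}
\frac1d\sum_{x,z}\bigl(k_{xz}-d^{-1/2}\bigr)^2=O(\gamma).
\end{equation}

\textbf{Part (i).} Let $\delta=f_Z(\Phi)+f_X(\Phi)+\gamma$. By \eqref{eq:diag}, $K$ has squared Frobenius distance $O(d\delta)$ from both
\[
D=\sum_z\proj{u_z}\otimes\ket{\alpha_z}\qquad\text{and}\qquad D'=\sum_x\proj{v_x}\otimes\ket{\beta_x},
\]
for suitable unit vectors $\alpha_z,\beta_x$. Thus $\sum_{x,z}k_{xz}^2\norm{\alpha_z-\beta_x}^2=\norm{D-D'}_F^2=O(d\delta)$. Using \eqref{eq:mub} and $\norm{\alpha_z-\beta_x}\le2$, we get $\E_{x,z}\norm{\alpha_z-\beta_x}^2=O(\delta)$. So some $x$ satisfies $\norm{D-I\otimes\ket{\beta_x}}_F^2=O(d\delta)$, and \eqref{eq:nu} proves (i).

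\textbf{Part (ii).} Now let $\delta=f_Z(\Phi)+\gamma$, so that still $\norm{K-D}_F^2=O(d\delta)$. By \eqref{eq:round}, $1-f_X(\Phi)$ is within $O(\sqrt\gamma)$ of $\E_x\norm{\bra{v_x}K\ket{v_x}}^2$. Also $\Fent(\Phi)=\norm{\E_x\bra{v_x}K\ket{v_x}}^2$. Replacing $K$ by $D$ changes each expression by $O(\sqrt\delta)$. By \eqref{eq:mub} and Cauchy--Schwarz, $\bra{v_x}D\ket{v_x}=\sum_zk_{xz}^2\alpha_z$ is on average within $O(\sqrt\gamma)$ of the fixed vector $\E_z\alpha_z$. Both expressions are therefore $\norm{\E_z\alpha_z}^2\pm O(\sqrt\delta)$. Since \eqref{eq:mub} is symmetric, the bases can be exchanged.
\end{proof}

\begin{lemma}\label{lem:Delta}
Let $\Phi,\Psi$ be channels on $\mathbb C^d$, let $V,W$ be unitaries, and let $\calV$ be the channel of $V$.
\begin{enumerate}
\item[(i)] $\Delta(\Psi\circ\Phi,WV)\le\Delta(\Psi,W)+\Delta(\Phi,V)$.
\item[(ii)] $\norm{\Phi-\calV}_\diamond\le4\Delta(\Phi,V)$.
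\item[(iii)] If $\Delta(\Phi,V),\Delta(\Phi,W)\le\eta$, then $\norm{V-zW}_1\le10\eta$ for some phase $z$.
\item[(iv)] There are unitaries $V',W'$ with $\Delta(\Phi,V'),\Delta(\Psi,W')\le\nu(\Psi\circ\Phi)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows by multiplying branches. For (ii), a branch $A$ satisfies $\norm{A(\cdot)A^\dagger-\calV}_\diamond\le2\norm{A-V}$. The completely positive remainder has diamond norm $\norm{I-A^\dagger A}\le2\norm{A-V}$.

For (iii), let $A,A'$ be the two branches, with unit vectors $\alpha,\alpha'$. Adjust the phases of $\alpha'$, $A'$ and $W$ together so that $\ip{\alpha'}{\alpha}\ge0$. By \eqref{eq:branch}, $\norm{V\otimes\ket\alpha-W\otimes\ket{\alpha'}}_F^2\le8\eta$. Hence $1-\ip{\alpha'}\alpha\le4\eta/d$ and $\norm{\alpha-\alpha'}^2\le8\eta/d$. Now
\[
A-A'=(1-\ip{\alpha'}\alpha)V+(I\otimes\bra{\alpha-\alpha'})(K-V\otimes\ket\alpha).
\]
Its trace norm is at most $4\eta+\sqrt d\sqrt{8\eta/d}\sqrt{2\eta}=8\eta$, which proves (iii).

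For (iv), let $A$ be a branch of $\Phi$ of largest Frobenius norm, and let $B_j$ be the Kraus operators of $\Psi$. For each $j$, the sum $\sum_k\abs{\tr B_jA_k}^2$ is the maximum of $\abs{\tr B_jA'}^2$ over branches $A'$ of $\Phi$. Thus
\[
d^2\Fent(\Psi\circ\Phi)\le\sum_j\norm{B_j}_F^2\norm A_F^2=d\norm A_F^2 .
\]
Let $V'$ be a unitary polar factor of the contraction $A$. Then $\norm{A-V'}_1=d-\tr\abs A\le d-\norm A_F^2\le\nu(\Psi\circ\Phi)$. The argument for $\Psi$ is the same.
\end{proof}

\begin{lemma}\label{lem:amp}
Let $\tau$ be a power of two. If $\nu(\Phi^t)\le\max\{1,t/\tau\}/400$ for $t=1,2,4,\dots,d\tau$, then $\Delta(\Phi,I)=O(\log(d\tau)/\tau)$.
\end{lemma}

\begin{proof}
\textbf{A doubling inequality.} Let $\Psi$ be a channel with $\nu=\nu(\Psi)\le1/400$. Write its Kraus operators as $\beta_kI+D_k$ with $\tr D_k=0$. Then $\sum_k\norm{D_k}_F^2=\nu$ and $\norm\beta^2\ge1-\nu$. The Kraus operators of $\Psi^2$ are
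\[
\beta_j\beta_kI+(\beta_jD_k+\beta_kD_j)+D_jD_k .
\]
The middle terms are traceless and have total squared Frobenius norm $2\norm\beta^2\nu+2\norm{\sum_k\bar\beta_kD_k}_F^2\ge2\nu(1-\nu)$. The last terms have total squared Frobenius norm at most $\nu^2$. So $\sqrt{\nu(\Psi^2)}\ge\sqrt{2\nu(1-\nu)}-\nu$, and
\[
\nu(\Psi^2)\ge2\nu(1-4\sqrt\nu)\ge1.6\,\nu .
\]
Let $\tau=2^J$ and $\nu_j=\nu(\Phi^{2^j})$. For $j\le J$ we obtain $\nu_j\le1.6^{\,j-J}/400$, whence $\sum_{j<J}4\sqrt{\nu_j}\le4/5$. The sharper inequality now gives $\nu_J\ge2^{J-j}\nu_j/5$. Together with the hypothesis for $t>\tau$, this shows that $\nu(\Phi^t)\le t/\tau$ for every tested $t$.

\textbf{Eigenphases.} Lemma \ref{lem:Delta}(iv) with $\Psi=\calI$ gives a unitary $V$ with $\Delta(\Phi,V)\le1/\tau$. Thus $\Delta(\Phi^t,V^t)\le t/\tau$. By \eqref{eq:nu} and \eqref{eq:branch}, $\sqrt{\nu(\calV^t)}\le\sqrt{t/\tau}+\sqrt{2t/\tau}$. Let $\theta_{jk}\in[-\pi,\pi]$ be the difference of the $j$-th and $k$-th eigenphases of $V$. Then
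\[
\frac1d\sum_{j,k}(1-\cos t\theta_{jk})=\nu(\calV^t)\le6t/\tau .
\]
If $1/(d\tau)\le\abs\theta\le\pi$, some tested $t$ has $t\abs\theta\in[1,\pi]$. Hence every $\theta\in[-\pi,\pi]$ satisfies
\[
\abs\theta\le\frac1{d\tau}+7\sum_{t=1,2,4,\dots,d\tau}\frac{1-\cos t\theta}t .
\]
Summing gives $\frac1d\sum_{j,k}\abs{\theta_{jk}}=O(\log(d\tau)/\tau)$. For the best $k$, the corresponding eigenvalue $z$ satisfies $\norm{V-zI}_1\le\sum_j\abs{\theta_{jk}}=O(\log(d\tau)/\tau)$, and the lemma follows.
\end{proof}

\section{Elementary gates}\label{sec:elem}

\subsection{The algorithm}

Let $\mathsf s_{jk}$ be a constant-length word for the swap of qubits $j$ and $k$, using only letters $\sfr_P$ with $P$ supported on these two qubits. The ideal unitary of each of the following constant-length words is a multiple of $I$:
\begin{enumerate}
\item[(R1)] $\sfr_P^8$, for $P\in\calP$;
\item[(R2)] $\sfr_Q\sfr_P\sfr_Q^{-1}\sfr_P^{-1}$, for commuting $P,Q\in\calP$;
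\item[(R3)] $\sfr_Q^4\sfr_P\sfr_Q^4\sfr_P$, for anticommuting $P,Q\in\calP$;
\item[(R4)] $\mathsf s_{jk}\,\sfr_{Z_iZ_j}\,\mathsf s_{jk}\,\sfr_{Z_iZ_k}^{-1}$, for distinct $i,j,k$.
\end{enumerate}
To \emph{read out}, apply the word for $X^x$ with $x$ random, measure, and declare success if the outcome is $x$. With exact gates, success corresponds to the effect $\overline M=\E_xX^xM_xX^x$, which has trace one.

\begin{algorithm}[ht]
\caption{Elementary gates: \texttt{ElemTest}$(\eta)$}\label{alg:elem}
\begin{algorithmic}[1]
\Require A precision $\eta\le c/n^5$.
\State Run \texttt{IdTest}$(w,\eta)$ for every word $w$ in (R1)--(R4).
\State For $P\in\calP$, $k\in\{1,4\}$ and $s\in\{Z,X\}$, check that $f_s(\calE_P^k)$ is within $c$ of its ideal value.\label{line:trace}
\State Check that the following fails with probability at most $c$: apply the word for a random $Z^b$, then the word for $\ket y\mapsto\ket{Ay}$ with random $A\in\mathrm{GL}_n(\mathbb F_2)$, and read out.\label{line:spam}
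\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:elem}
If all checks of Algorithm \ref{alg:elem} hold, then in some gauge
\[
\Delta(\calE_P,R_P)=O(n^3\eta)\ \text{ for all }P\in\calP,\qquad
\norm{\rho-\proj0}_1+\norm{\overline M-\proj0}_1=O(\sqrt c).
\]
Up to logarithmic factors, the algorithm uses $O(d)$ runs and $O(d/\eta)$ letters.
\end{theorem}

\begin{proof}
There are $O(n^4)$ relations, so the cost follows from Theorem \ref{thm:id}.

By (R1), Theorem \ref{thm:id} and Lemma \ref{lem:Delta}(iv), there are unitaries $V_P$ with $\Delta(\calE_P,V_P)\le2\eta$. Write $A\approx B$ for $\norm{A-B}_1=O(\eta)$. By Lemma \ref{lem:Delta}(i) and (iii), each relation evaluated on the $V_P$ is $\approx zI$ for some phase $z$.

For $\calE_P^k$, one of the ideal values of $f_Z$ and $f_X$ is $0$ and the other is $\sin^2(k\pi/8)$. Line \ref{line:trace} and Lemma \ref{lem:bases}(ii) therefore give $\Fent(\calE_P^k)=\cos^2(k\pi/8)\pm O(\sqrt c)$. Since $\cos(\pi/8)>0.92$, we can choose the phase of $V_P$ so that
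\begin{equation}\label{eq:traces}
\tr V_P\ge0.9d,\qquad\abs{\tr V_P^4}\le0.1d .
\end{equation}

\textbf{Removing the phases.} Suppose that $A\approx zB$ for unitaries with $\tr A=\tr B\ge0.9d$. Taking traces gives $d\abs{1-z}=O(\eta)$, so $A\approx B$. Applying this to (R2) and (R3) yields
\begin{equation}\label{eq:conj}
V_QV_PV_Q^{-1}\approx V_P\ \text{ if }PQ=QP,\qquad V_Q^4V_PV_Q^{-4}\approx V_P^{-1}\ \text{ if }PQ=-QP .
\end{equation}
Each $P\in\calP$ anticommutes with some $Q\in\calP$. Conjugating $V_P^8\approx zI$ by $V_Q^4$ gives $\bar zI\approx zI$, so $V_P^8\approx\pm I$.

Suppose the sign is positive. Then the eigenvalues of $V_P$ can be moved to eighth roots of unity with total displacement $O(\eta)$. By the second bound in \eqref{eq:traces}, a fraction at least $0.45-O(\eta)$ of these roots are primitive. Hence $\tr V_P/d\le0.55+0.45/\sqrt2+O(\eta)<0.9$, a contradiction. So $V_P^8\approx-I$.

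\textbf{Finding the qubits.} Put $\widetilde P=-iV_P^4$. Then $\widetilde P^2\approx I$. By \eqref{eq:conj}, $\widetilde P\widetilde Q\approx\pm\widetilde Q\widetilde P$, with the same sign as for $P$ and $Q$. Lemma \ref{lem:pauli} gives a unitary gauge in which $\widetilde X_i$ and $\widetilde Z_i$ are within $O(n^2\eta)$ of $X_i$ and $Z_i$ in trace norm.

From now on, $\approx$ allows an error of $O(n^3\eta)$. Up to a phase, every Pauli operator $g$ is a product of at most $2n$ of the $X_i,Z_i$. By \eqref{eq:conj}, $gV_Pg^\dagger\approx V_P$ whenever $g$ commutes with $P$, because an even number of the factors then anticommute with $P$. Averaging over these $g$ projects onto $\operatorname{span}\{I,P\}$, so $V_P\approx\alpha I+\beta P$.

Since $V_P$ is unitary, we can rescale the two eigenvalues $\alpha\pm\beta$ to modulus one. This gives $V_P\approx z\exp(i\theta P)$ with $\abs\theta\le\pi/2$. By \eqref{eq:traces}, we may take $z=1$, and $\cos\theta\ge0.89$. The relation $V_P^8\approx-I$ puts $\theta$ within $O(n^3\eta/d)$ of an odd multiple of $\pi/8$. Thus
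\[
V_P\approx R_P^{\,s_P},\qquad s_P\in\{1,-1\}.
\]
For $P=X_i$ and $P=Z_i$, we have $\widetilde P\approx P$, which forces $s_P=1$.

\textbf{The remaining signs.} Let $G_\star$ be complex conjugation followed by $Y^{\otimes n}$. Conjugation by $G_\star$ fixes every $R_{X_i}$, every $R_{Z_i}$ and every swap, and it inverts every $R_{Z_iZ_j}$. So $\mathsf s_{jk}$, evaluated on the $R_P^{s_P}$, is the swap up to a phase for either value of $s_{Z_jZ_k}$. Relation (R4) now gives $s_{Z_iZ_j}=s_{Z_iZ_k}$, so all two-qubit signs agree. If they equal $-1$, we change the gauge by $G_\star$. This proves the first claim.

\textbf{Preparation and measurement.} The words in Line \ref{line:spam} have length $O(n^2)$. By Lemma \ref{lem:Delta}, making their gates exact changes the success probability by $O(n^5\eta)=O(c)$. Let $\alpha=\bra0\rho\ket0$ and $\mu=\bra0\overline M\ket0$. The average state before readout is $\alpha\proj0+(1-\alpha)(I-\proj0)/(d-1)$. Hence
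\[
\alpha\mu+\frac{(1-\alpha)(1-\mu)}{d-1}\ge1-O(c).
\]
As $d\ge4$, both $\alpha$ and $\mu$ are $1-O(c)$. Both $\rho$ and $\overline M$ are density matrices, so the second claim follows.
\end{proof}

\subsection{Technical lemmas}

\begin{lemma}\label{lem:pauli}
Let $\widetilde X_1,\widetilde Z_1,\dots,\widetilde X_n,\widetilde Z_n$ be unitaries on $\mathbb C^{2^n}$. Suppose they satisfy the squaring, commutation and anticommutation relations of $X_i,Z_i$ up to $\zeta$ in trace norm, where $n^2\zeta$ is sufficiently small. Then there is a unitary $G$ such that $G\widetilde X_iG^\dagger$ and $G\widetilde Z_iG^\dagger$ are within $O(n^2\zeta)$ of $X_i$ and $Z_i$ in trace norm, for all $i$.
\end{lemma}

\begin{proof}
On the group $\Gamma=\{\pm X^aZ^b\}$, define $\pi(\pm X^aZ^b)=\pm\widetilde X^a\widetilde Z^b$, with the factors in a fixed order. Reordering and cancelling factors shows that
\[
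\norm{\pi(g)\pi(h)-\pi(gh)}_1\le\kappa\quad\text{for all }g,h\in\Gamma,\qquad\text{where }\kappa=O(n^2\zeta).
\]
We first find an intertwiner in operator norm, using the isometry of \cite{GH17}. Let $\ket{\Omega}$ be the maximally entangled state on $\mathbb C^d\otimes\mathbb C^d$, and define
\[
J\ket v=\frac1d\sum_{g\in\Gamma/\{\pm I\}}\pi(g)\ket v\otimes(g^{-1}\otimes I)\ket\Omega .
\]
The summands do not depend on the signs of the representatives, and they are orthogonal. So $J$ is an isometry into $(\mathbb C^d)^{\otimes3}$. Writing $h_2$ for $h$ acting on the middle factor, we have $\norm{J\pi(h)-h_2J}\le\kappa$. Hence $\norm{h_2JJ^\dagger h_2^\dagger-JJ^\dagger}\le2\kappa$.

Averaging over $h$ gives $\norm{I_2\otimes\sigma-JJ^\dagger}\le2\kappa$ for a state $\sigma$ on the two outer factors. In particular $\norm\sigma\ge1-2\kappa$. Let $\omega$ be a top eigenvector of $\sigma$, and let $B=\bra\omega J$. This is a $d\times d$ contraction with
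\[
\norm{BB^\dagger-I}\le4\kappa,\qquad\norm{B\pi(h)-hB}\le\kappa .
\]

To pass to the trace norm, put $B'=\E_hh^{-1}B\pi(h)$. Then $\norm{B'-B}\le\kappa$, and
\[
\norm{B'\pi(g)-gB'}_1=\norm[\big]{\E_hh^{-1}B\bigl(\pi(h)\pi(g)-\pi(hg)\bigr)}_1\le\kappa .
\]
So $N=B'B'^\dagger$ satisfies $\norm{N-I}\le6\kappa$ and $\norm{[g,N]}_1\le2\kappa$. Expanding $N^{-1/2}$ in powers of $I-N$ gives $\norm{[g,N^{-1/2}]}_1\le2\kappa\sum_{k\ge1}k(6\kappa)^{k-1}=O(\kappa)$. The unitary $G=N^{-1/2}B'$ therefore satisfies $\norm{G\pi(g)-gG}_1=O(\kappa)$ for every $g$.
\end{proof}

\section{Arbitrary gates}\label{sec:arb}

\subsection{The algorithm}

We use three known facts.
\begin{itemize}
\item The reflection $I-2\proj0$ has an ancilla-free circuit of $O(n^2)$ two-qubit gates \cite{BBC+95}.
\item On a bounded number of qubits, every unitary is within $\delta$, up to a phase, of a Clifford+$T$ circuit of size $O(\log^4(1/\delta))$ \cite{DN06}. Such a circuit is a word in the letters $\sfr_P$.
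\item A uniformly random stabilizer state has the same first three moments as a Haar-random state \cite{Web16,Zhu17}.
\end{itemize}

Write $S_\psi=I-2\proj\psi$. Draw a uniformly random Clifford unitary $C$ and an independent uniformly random Pauli operator $g$, and put $\ket\psi=gC\ket0$. By the first two facts, $S_{C\ket0}$ is within $\xi$, up to a phase, of a product of elementary gates that depends only on $C$. Replace each factor $R_P$ by $gR_Pg^\dagger=R_P^{\pm1}$. The result is a word $w_\psi$ for $S_\psi$, made of \emph{steps} $\sfr_P^{\pm1}$. Independently, draw $\phi$ and $w_\phi$ in the same way. Let $\ell\ge n^2$, with $\ell=O(n^2\log^4(n/\xi))$, bound the lengths of these words, of the Clifford words, and of the word $u_a$ in Algorithm \ref{alg:main}.

Let $c_1,C_1,d_0$ be the absolute constants of Lemma \ref{lem:signal}, with $d_0$ enlarged so that $64/d_0\le c_1/8$. They are fixed before $c$. Put $T=\lceil C_1d/\varepsilon\rceil$, and let $t=\abs{t_1-t_2}$ for independent uniform $t_1,t_2\in\{1,\dots,T\}$. We call all these random choices the \emph{seed}.

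The \emph{Grover run} for gate $a$ applies the word for $gC$, then $(w_\psi\,\bar a\,w_\phi\,a)^t$, then the word for $(gC)^{-1}$, and reads out. Let $p$ be its success probability given the seed. For a unitary $V$, define
\[
Q_V=S_\psi V^\dagger S_\phi V,\qquad\theta_V=\arcsin\abs{\bra\phi V\ket\psi},\qquad p_V=\abs{\bra\psi Q_V^t\ket\psi}^2=\cos^2(2t\theta_V).
\]
The last equality holds because $Q_V$ rotates $\operatorname{span}\{\psi,V^\dagger\phi\}$ by $\pi-2\theta_V$. It is the identity on the orthogonal complement.

The tester can compute $p_{U_a}$. If $y,y'$ are the success indicators of two runs with the same seed, then $(y-p_{U_a})(y'-p_{U_a})$ has mean $\E(p-p_{U_a})^2$. So this mean can be checked.

\begin{algorithm}[ht]
\caption{Certification without trusted operations: \texttt{UntrustedCert}$(\varepsilon)$}\label{alg:main}
\begin{algorithmic}[1]
\Require A precision $\varepsilon$, descriptions of $U_1,\dots,U_m$, and classical access to the device.
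\State Set $\eta\gets c\varepsilon/(n^3\ell^2)$ and run \texttt{ElemTest}$(\eta)$.
\For{$a=1$ to $m$}
\State Run \texttt{IdTest}$(\bar aa,\eta)$.
\If{$d\ge d_0$}
\State Check that the Grover run for gate $a$ satisfies $\E(p-p_{U_a})^2\le c_1/2$.\label{line:grover}
\Else
\State Find a word $u_a$ in the letters $\sfr_P$ that approximates $U_a^\dagger$ within $\xi$, up to a phase.
\State Run \texttt{IdTest}$(u_aa,\eta)$.\label{line:small}
\EndIf
\EndFor
\State \Return $\mathsf{accept}$ if all checks pass, and $\mathsf{reject}$ otherwise.
\end{algorithmic}
\end{algorithm}

We say that the preparation and measurement have error at most $s$ if $\norm{\rho-\proj0}_1\le s$ and, on every state, the outcome distribution of $(M_x)$ is within total variation distance $s$ of that of the computational-basis measurement.

\begin{theorem}\label{thm:main}
There is an absolute constant $c'>0$ with the following property. Let $n\ge2$, $d=2^n$ and $\varepsilon\in(0,1]$, and let $U_1,\dots,U_m$ have overhead $L$. Algorithm \ref{alg:main} is nonadaptive and uses $\tO(Lmd/\varepsilon)$ queries in $\tO(md)$ runs. For every $d$-dimensional device, with probability at least $2/3$:
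\begin{enumerate}
\item[(i)] it accepts if, in some gauge, $\calE_a=\calU_a$ for all $a$ and the preparation and measurement have error at most $c'/d$;
\item[(ii)] it rejects if $\max_a\norm{\calE_a-\calU_a}_\diamond\ge\varepsilon$ in every gauge.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Completeness.} Every run has at most $\Lambda=(d/\varepsilon)(c_0\log(d/\varepsilon))^{O(1)}$ letters. Under the hypothesis of (i), each checked quantity is within $O(\Lambda\xi+c'/d)$ of its ideal value. The ideal value is zero, except in Line \ref{line:trace} of Algorithm \ref{alg:elem}, where it is the center of the allowed interval. Every threshold is at least $c/d$. Since $d/\varepsilon\ge4$, taking $c_0$ large and $c'$ small makes every check true with half its threshold. We may also assume $T\xi\le c$ and $d\xi\le c\varepsilon$.

\textbf{Soundness.} Suppose that all checks hold, and work in the gauge of Theorem \ref{thm:elem}. Fix $a$. Theorem \ref{thm:id} gives $\Delta(\calE_{\bar a}\circ\calE_a,I)\le\eta$. By Lemma \ref{lem:Delta}(iv), there are unitaries $V,W$ with $\Delta(\calE_a,V),\Delta(\calE_{\bar a},W)\le2\eta$. By parts (i) and (iii) of that lemma, $W$ is within $40\eta$ of $V^\dagger$ in trace norm, up to a phase. Thus, for all $P\in\calP$,
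\begin{equation}\label{eq:zeta}
\Delta(\calE_P,R_P),\ \Delta(\calE_a,V),\ \Delta(\calE_{\bar a},V^\dagger)\le\zeta,\qquad\text{where }\zeta=O(c\varepsilon/\ell^2).
\end{equation}
We claim that $D=\min_{\abs z=1}\norm{V-zU_a}_F$ is less than $\varepsilon/4$.

If $d<d_0$, then Line \ref{line:small} and Lemma \ref{lem:Delta}(i) and (iii) give $D=O(\ell\zeta+\eta+d\xi)=O(c\varepsilon)$.

If $d\ge d_0$ and $D\ge\varepsilon/4$, then Lemmas \ref{lem:signal} and \ref{lem:noise} give
\[
\E(p-p_{U_a})^2\ge\E(p_V-p_{U_a})^2-2\E\abs{p-p_V}\ge c_1-\frac{128}d-O(\sqrt c)>\frac{c_1}2 .
\]
This contradicts Line \ref{line:grover} and proves the claim.

Consequently $\norm{\calE_a-\calU_a}_\diamond\le4\zeta+2D<\varepsilon$. The gauge does not depend on $a$. So under the hypothesis of (ii), some check is false.

\textbf{Complexity.} Both $\ell$ and $\varepsilon/\eta$ are polynomial in $\log(d/\varepsilon)$. By Theorems \ref{thm:id} and \ref{thm:elem}, the calls to Algorithms \ref{alg:id} and \ref{alg:elem} use $\tO(md/\varepsilon)$ letters in $\tO(md)$ runs. Each Grover check uses $\tO(1)$ runs of length $O(T\ell)$. Each letter costs at most $L$ queries, and no word depends on an earlier outcome.
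\end{proof}

\subsection{Technical lemmas}

The first lemma shows that exact Grover runs detect a wrong unitary.

\begin{lemma}\label{lem:signal}
There are absolute constants $c_1,C_1,d_0>0$ such that the following holds for $d\ge d_0$ and $T\ge C_1d/\varepsilon$. If $U,V$ are unitaries with $D=\min_{\abs z=1}\norm{V-zU}_F\ge\varepsilon/4$, then $\E(p_V-p_U)^2\ge c_1$.
\end{lemma}

\begin{proof}
For $N\succeq0$ and $k\le3$, the design property gives $\E\bra\psi N\ket\psi^k\le k!(\tr N/d)^k$. Let $s=(1-\abs{\bra\psi U^\dagger V\ket\psi}^2)^{1/2}$. Since $D^2=2d-2\abs{\tr U^\dagger V}$,
\[
\E s^2=\frac{d^2-\abs{\tr U^\dagger V}^2}{d(d+1)}\ge\frac{D^2}{3d}.
\]
Moreover $s\le\norm{(V-zU)\psi}$ for every phase $z$, so $\E s^4\le2D^4/d^2$. By the Paley--Zygmund inequality, $s\ge D/\sqrt{6d}$ with probability at least $1/72$.

Fix such a $\psi$. The variable $Y=\sin^2\theta_V-\sin^2\theta_U$ equals $\bra\phi N\ket\phi$ for a Hermitian $N$ of rank two with nonzero eigenvalues $\pm s$. Hence $\E Y^2=2s^2/(d(d+1))\ge s^2/d^2$ and $\E\abs Y^3\le48s^3/d^3$. By H\"older's inequality, $\abs Y\ge s/(2d)$ with probability at least $(3/4)^3/48^2$.

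Thus $\abs Y=\Omega(D/d^{3/2})$ with probability at least $2q$, for an absolute constant $q>0$. Since $\E(\sin^2\theta_V+\sin^2\theta_U)=2/d$, Markov's inequality gives $\sin\theta_V+\sin\theta_U\le2/\sqrt{qd}$ except with probability $q$. With probability at least $q$ both events occur. Then $\theta_U,\theta_V\le\pi/8$ for large $d_0$, and
\[
\abs{\theta_V-\theta_U}\ge\frac{\abs Y}{\sin\theta_V+\sin\theta_U}=\Omega(\varepsilon/d).
\]

Fix such $\psi,\phi$, and put $\alpha=4\theta_V$ and $\beta=4\theta_U$. We have
\[
4(p_V-p_U)^2=1+\tfrac12\cos2t\alpha+\tfrac12\cos2t\beta-\cos t(\alpha+\beta)-\cos t(\alpha-\beta).
\]
For every $x$, $\E_t\cos tx=\abs{\E e^{it_1x}}^2\ge0$. For $0<\abs x\le\pi$, this is at most $\pi^2/(Tx)^2$. As $\abs{\alpha-\beta}\le\alpha+\beta\le\pi$, the displayed expression has mean at least $1-2\pi^2/(T(\alpha-\beta))^2$. This is at least $1/2$ for large $C_1$, so we can take $c_1=q/8$.
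\end{proof}

The next lemma shows that the untrusted run follows the exact one, although the sum of its gate errors may be far larger than one.

\begin{lemma}\label{lem:noise}
Assume \eqref{eq:zeta}, the bound on $\rho$ and $\overline M$ in Theorem \ref{thm:elem}, and $T\xi\le c$. Then $\E\abs{p-p_V}\le64/d+O(\sqrt c)$.
\end{lemma}

\begin{proof}
Assign to the steps $a,\bar a,\sfr_P^{\pm1}$ the unitaries $V,V^\dagger,R_P^{\pm1}$. For a step with unitary $W$, fix a branch $W(I+N)$ of its channel with $\norm N_1\le7\zeta$. Let $\Gamma$ be the sum of the absolute values of the Hermitian and anti-Hermitian parts of $N$. Then
\[
\abs{\bra vN\ket v}\le\bra v\Gamma\ket v\ \text{ for all }v,\qquad\tr\Gamma\le14\zeta .
\]
In each compiled reflection, absorb the overall phase into the unitary and the branch of one step; this does not change $N$. Let $B$ be the product of the branches along $w=w_\psi\bar aw_\phi a$. Then $\norm{B-Q_V}=O(\ell\zeta+\xi)\le1/4$.

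Let $\chi=V^\dagger\phi$, and let $\Pi$ project onto $\operatorname{span}\{\psi,\chi\}$. Let $\mathcal A$ be the event $\abs{\ip\chi\psi}\le1/8$. By Markov's inequality it has probability at least $1-64/d$. We claim that $\beta=\norm{\Pi(B-Q_V)\Pi}$ satisfies
\begin{equation}\label{eq:beta}
\E[\beta\,\mathbf 1_{\mathcal A}]=O(\ell^2\zeta/d+\xi).
\end{equation}

\textbf{The error inside the plane.} We use the defect $e$ of Lemma \ref{lem:defect}. The norm of a matrix is at most twice its numerical radius, and $Q_V$ commutes with $\Pi$. So $\beta\le2\sup_ve(B,Q_V;v)$, over unit vectors $v$ in the plane. By Lemma \ref{lem:defect}, it suffices to bound separately the defects of the four stages $V,S_\phi,V^\dagger,S_\psi$ along the exact trajectory. The inputs of the first and last stages lie in $\operatorname{span}\{\psi,\chi\}$. Those of the other two lie in $\operatorname{span}\{V\psi,\phi\}$.

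Consider the stage $S_\psi$. On $\mathcal A$, a unit input $v=x\psi+y\chi$ has $\abs x^2+\abs y^2\le2$. Let $\psi_j$ and $\chi_j$ be the images of $\psi$ and $\chi$ under the unitaries of the first $j-1$ steps of $w_\psi$. Let $\Gamma_j$ be the sum of the operators $\Gamma$ for the two possible signs of step $j$. It depends on $C$ but not on $g$, and $\tr\Gamma_j\le28\zeta$. By Lemma \ref{lem:defect} and Cauchy--Schwarz, the defect of this stage is at most
\[
\xi+2\ell\sum_j\bigl(\bra{\psi_j}\Gamma_j\ket{\psi_j}+\bra{\chi_j}\Gamma_j\ket{\chi_j}\bigr),
\]
uniformly in $v$. Every step was conjugated by $g$. So, up to a phase, $\psi_j$ is $g$ applied to a vector that depends only on $C$, and $\E_g\proj{\psi_j}=I/d$. Also $\E_\phi\proj{\chi_j}=I/d$ for fixed $C$ and $g$. The displayed bound therefore has mean $O(\xi+\ell^2\zeta/d)$.

The stage $S_\phi$ is handled in the same way, with $(\phi,V\psi)$ in place of $(\psi,\chi)$. In the stages $V$ and $V^\dagger$, the operator $\Gamma$ is fixed and each spanning vector has mean projector $I/d$, so they contribute $O(\zeta/d)$. This proves \eqref{eq:beta}.

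\textbf{Iterating.} On $\mathcal A$ we have $\norm{(Q_V+I)\Pi}=2\sin\theta_V\le1/4$. Lemma \ref{lem:resonance} gives $\norm{\Pi B^t\psi-Q_V^t\psi}\le12T\beta$. Since $B^t$ is a branch of $\calE_w^{\,t}$, the state $\calE_w^{\,t}(\proj\psi)$ has squared fidelity at least $1-24T\beta$ with $Q_V^t\psi$. Its trace distance from that state is thus at most $\sqrt{24T\beta}$.

Replacing the initial state, the outer Clifford words and the readout by exact ones changes $p$ by $O(\sqrt c+\ell\zeta)$. Hence $\abs{p-p_V}\le\sqrt{24T\beta}+O(\sqrt c)$ on $\mathcal A$. Finally, \eqref{eq:zeta} and \eqref{eq:beta} give $T\,\E[\beta\mathbf 1_{\mathcal A}]=O(c)$, and Jensen's inequality completes the proof.
\end{proof}

\begin{lemma}\label{lem:defect}
For a contraction $A$, a unitary $W$ and a unit vector $v$, define the \emph{defect} $e(A,W;v)=\abs{1-\ip{Wv}{Av}}$. For contractions $A_j$ and unitaries $W_j$,
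\[
e(A_k\cdots A_1,W_k\cdots W_1;v)\le k\sum_{j=1}^ke(A_j,W_j;W_{j-1}\cdots W_1v).
\]
\end{lemma}

\begin{proof}
First let $k=2$. Put $v'=W_1v$ and $v''=W_2v'$, and call the two defects $e_1,e_2$. Then
\[
\ip{v''}{A_2A_1v}-1=\bigl(\ip{v'}{A_1v}-1\bigr)+\bigl(\ip{v''}{A_2v'}-1\bigr)+\ip{A_2^\dagger v''-v'}{A_1v-v'} .
\]
Because the $A_j$ are contractions, $\norm{A_1v-v'}^2\le2e_1$ and $\norm{A_2^\dagger v''-v'}^2\le2e_2$. So the product has defect at most $(\sqrt{e_1}+\sqrt{e_2})^2$. The general case follows by induction and Cauchy--Schwarz.
\end{proof}

\begin{lemma}\label{lem:resonance}
Let $Q$ be a unitary and $\Pi$ a projector with $Q(I-\Pi)=I-\Pi$ and $\norm{(Q+I)\Pi}\le1/4$. Let $B$ be a contraction with $\norm{B-Q}\le1/4$, and put $\beta=\norm{\Pi(B-Q)\Pi}$. Then, for every unit vector $v$ in the range of $\Pi$ and every integer $t\ge0$,
\[
\norm{\Pi B^tv-Q^tv}\le12t\beta .
\]
\end{lemma}

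\begin{proof}
We may assume $t\beta\le1/6$. Write $B$ in blocks $B_{ij}$, with index $1$ for the range of $\Pi$ and index $2$ for its complement. The singular values of $B_{11}$ are at least $1-\beta$, and $B$ is a contraction. Hence $\norm{B_{12}},\norm{B_{21}}\le b$, where $b=\sqrt{2\beta}$.

We have $\norm{B_{11}+I}\le1/2$ and $\norm{B_{22}-I}\le1/4$. So the linear map $X\mapsto XB_{11}-B_{22}X$ is within $3/4$ of $X\mapsto-2X$. There is therefore an $X$ with
\[
XB_{11}-B_{22}X=B_{21},\qquad\norm X\le b .
\]
Write $B^jv=(x_j,y_j)$ and $z_j=y_j-Xx_j$. Then $z_{j+1}=B_{22}z_j-XB_{12}y_j$. The numbers $h_j=\norm{z_j}+b$ satisfy
\[
\norm{y_j}\le h_j,\qquad h_0\le2b,\qquad h_{j+1}\le(1+2\beta)h_j .
\]
Thus $\norm{y_j}\le2be^{1/3}\le3b$ for $j\le t$. It follows that $\norm{x_{j+1}-Qx_j}\le\beta+3b^2=7\beta$. Summing over $j<t$ proves the lemma.
\end{proof}

\subsection{Lower bound}

The lower bound adapts the reduction in \cite{CWZ26} to $m$ gates and to distance up to a gauge. It rests on a theorem of Regev and Schiff \cite{RS08}. Let an oracle on $\mathbb C^N$ either be the identity or, for an unknown basis vector $\ket k$, apply $I-2\proj k$ independently with probability $q$ at each call. Then distinguishing the two cases with bounded error takes $\Omega(N(1-q)/q)$ queries.

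\begin{lemma}\label{lem:lower}
For any targets $U_1,\dots,U_m$ and any $\varepsilon\in(0,1]$, distinguishing Case 1 from Case 2 requires $\Omega(md/\varepsilon)$ queries. This holds even if the tester may interleave the queries with arbitrary trusted quantum operations.
\end{lemma}

\begin{proof}
Take $q=\varepsilon/2$ and an oracle on $\mathbb C^m\otimes\mathbb C^d$. Simulate gate $a$ by preparing $\ket a$ in the first register, calling the oracle, discarding that register and applying $U_a$. Use the ideal preparation and measurement. The identity oracle gives the ideal device.

If $(a,k)$ is marked and $j\ne k$, then gate $a$ maps $(\ket k+\ket j)/\sqrt2$ to a state with nonzero eigenvalues $1-q$ and $q$. This state has trace-norm distance at least $2q=\varepsilon$ from every pure state. So $\calE_a$ is $\varepsilon$-far from every unitary channel, and the device is in Case 2. A tester therefore solves the oracle problem with $N=md$, which takes $\Omega(md/\varepsilon)$ queries.
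\end{proof}

For a standard gate set, each $R_P$ is, up to a phase, an exact product of $O(n)$ target gates, and each $U_a^\dagger$ is a target gate. Thus $L=O(n)$, and Theorem \ref{thm:main} and Lemma \ref{lem:lower} together give Theorem \ref{thm:informal}.

\begin{thebibliography}{vDMMS00}
\small

\bibitem[AG04]{AG04} S.~Aaronson and D.~Gottesman. Improved simulation of stabilizer circuits. \emph{Phys. Rev. A} 70, 052328, 2004.

\bibitem[BBC+95]{BBC+95} A.~Barenco, C.~H. Bennett, R.~Cleve, D.~P. DiVincenzo, N.~Margolus, P.~Shor, T.~Sleator, J.~A. Smolin, and H.~Weinfurter. Elementary gates for quantum computation. \emph{Phys. Rev. A} 52, 3457, 1995.

\bibitem[BG21]{BG21} A.~Bouland and T.~Giurgica-Tiron. Efficient universal quantum compilation: An inverse-free Solovay--Kitaev algorithm. arXiv:2112.02040, 2021.

\bibitem[BHMT02]{BHMT02} G.~Brassard, P.~H{\o}yer, M.~Mosca, and A.~Tapp. Quantum amplitude amplification and estimation. \emph{Contemp. Math.} 305, 53--74, 2002.

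\bibitem[CAE19]{CAE19} A.~Carignan-Dugas, M.~Alexander, and J.~Emerson. A polar decomposition for quantum channels (with applications to bounding error propagation in quantum circuits). \emph{Quantum} 3, 173, 2019.

\bibitem[CWZ26]{CWZ26} K.~Chen, Q.~Wang, and Z.~Zhang. Strict hierarchy for quantum channel certification to unitary. arXiv:2604.26900, 2026.

\bibitem[DN06]{DN06} C.~M. Dawson and M.~A. Nielsen. The Solovay--Kitaev algorithm. \emph{Quantum Inf. Comput.} 6, 81--95, 2006.

\bibitem[FFGO23]{FFGO23} O.~Fawzi, N.~Flammarion, A.~Garivier, and A.~Oufkir. Quantum channel certification with incoherent measurements. In \emph{COLT}, 2023.

\bibitem[GH17]{GH17} W.~T. Gowers and O.~Hatami. Inverse and stability theorems for approximate representations of finite groups. \emph{Sb. Math.} 208, 1784--1817, 2017.

\bibitem[GLN05]{GLN05} A.~Gilchrist, N.~K. Langford, and M.~A. Nielsen. Distance measures to compare real and ideal quantum processes. \emph{Phys. Rev. A} 71, 062310, 2005.

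\bibitem[HKOT23]{HKOT23} J.~Haah, R.~Kothari, R.~O'Donnell, and E.~Tang. Query-optimal estimation of unitary channels in diamond distance. In \emph{FOCS}, 2023.

\bibitem[Hof05]{Hof05} H.~F. Hofmann. Complementary classical fidelities as an efficient criterion for the evaluation of experimentally realized quantum operations. \emph{Phys. Rev. Lett.} 94, 160504, 2005.

\bibitem[JO26]{JO26} S.~Jeon and C.~Oh. On the query complexity of unitary channel certification. \emph{npj Quantum Inf.}, 2026.

\bibitem[Kaz82]{Kaz82} D.~Kazhdan. On $\varepsilon$-representations. \emph{Israel J. Math.} 43, 315--323, 1982.

\bibitem[KLY15]{KLY15} S.~Kimmel, G.~H. Low, and T.~J. Yoder. Robust calibration of a universal single-qubit gate set via robust phase estimation. \emph{Phys. Rev. A} 92, 062315, 2015.

\bibitem[MNM+26]{MNM+26} N.~Miklin, J.~N\"oller, J.~Mart\'inez, L.~B. Vieira, U.~Poschinger, F.~Schmidt-Kaler, and M.~Gachechiladze. Sound and efficient certification of high-quality qubit operations: Theory and experiment. arXiv:2608.17005, 2026.

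\bibitem[NGR+21]{NGR+21} E.~Nielsen, J.~K. Gamble, K.~Rudinger, T.~Scholten, K.~Young, and R.~Blume-Kohout. Gate set tomography. \emph{Quantum} 5, 557, 2021.

\bibitem[NMKG24]{NMKG24} J.~N\"oller, N.~Miklin, M.~Kliesch, and M.~Gachechiladze. Sound certification of memory-bounded quantum computers. arXiv:2411.04215, 2024.

\bibitem[NMKG25]{NMKG25} J.~N\"oller, N.~Miklin, M.~Kliesch, and M.~Gachechiladze. Classical certification of quantum gates under the dimension assumption. \emph{Quantum} 9, 1825, 2025.

\bibitem[RS08]{RS08} O.~Regev and L.~Schiff. Impossibility of a quantum speed-up with a faulty oracle. In \emph{ICALP}, 2008.

\bibitem[vDMMS00]{vDMMS00} W.~van Dam, F.~Magniez, M.~Mosca, and M.~Santha. Self-testing of universal and fault-tolerant sets of quantum gates. In \emph{STOC}, 2000.

\bibitem[WE16]{WE16} J.~J. Wallman and J.~Emerson. Noise tailoring for scalable quantum computation via randomized compiling. \emph{Phys. Rev. A} 94, 052325, 2016.

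\bibitem[Web16]{Web16} Z.~Webb. The Clifford group forms a unitary 3-design. \emph{Quantum Inf. Comput.} 16, 1379--1400, 2016.

\bibitem[Zhu17]{Zhu17} H.~Zhu. Multiqubit Clifford groups are unitary 3-designs. \emph{Phys. Rev. A} 96, 062336, 2017.

\end{thebibliography}

\end{document}
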